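# Limits of nonlinear message passing for node classification: The signal-to-noise ratio without linearisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubin, Loomba and Jones related the signal-to-noise ratio (SNR) of a message passing neural network (MPNN) to three sensitivities, by linearising the network around zero features. We replace their approximation by an identity that holds at every feature scale. For Gaussian features, their formula evaluated at the noise-averaged Jacobian is an upper bound, attained only by affine networks. For other distributions we give a corrected bound with an optimal constant. We then maximise the SNR over all architectures, for Gaussian features with independent, identically distributed coordinates. On every graph and at every depth we find the optimum exactly in the limit of large feature dimension. In fixed dimension, homophily bounds the SNR of every MPNN up to an explicit factor whenever the signal strength in the receptive field is below $1/2$, and this threshold is sharp. Finally, we compute the optimal weak-signal SNR on stochastic block models of large degree. Without a global feature shift it is proportional to higher-order homophily. With any such shift it is governed by differences of consecutive homophilies, and only unions of two-class-bipartite clusters reach the largest possible constant.

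## Main

Message passing neural networks compute a node's representation by repeatedly combining information from its neighbours [2]. They can perform poorly when neighbours belong to different classes [3], or when information must cross a structural bottleneck [4]. Rubin, Loomba and Jones [1] brought both effects under one statistic, the SNR of a node's representation. Their main theorem approximates the SNR by a ratio of signal, noise and global sensitivities. They go on to bound the signal sensitivity by higher-order homophily, and to find block models that maximise this homophily.

That analysis leaves two gaps. First, the sensitivities are Jacobians at the origin, and the approximation comes without an error estimate. Small features do not always help, since the SNR of a bias-free ReLU network is unchanged when its input is rescaled. Second, the structural bounds in [1] are upper bounds on both the numerator and the denominator. They do not bound the SNR of a general MPNN, even to first order.

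Related work concerns particular propagation rules with fixed class distributions. Wei et al. [5] compare a one-hop ReLU rule with linear propagation, and find little difference when features are weak. Vinas and Amini [6] give sharp rates for polynomial aggregation. Baranwal [7] proves that the value of depth for a likelihood-based rule changes at the Kesten–Stigum threshold. Outside graph learning, the best SNR of an unrestricted function of a Gaussian observation is classical [8], and Klartag and Ordentlich [9] bound it for non-Gaussian signals in Gaussian noise. These last results do not account for an MPNN sharing its weights between nodes and not seeing their labels. This leads to the question:

*What is the SNR of a nonlinear MPNN, and how large can any MPNN make it?*

We make four contributions.

1. **An exact SNR sensitivity relation.** We remove the linearisation and the concentration assumption from Theorem 1 of [1], and turn its formula into a sharp inequality (Theorems 1 and 2).
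2. **The limit of message passing at a node.** We give a ceiling on the SNR of all MPNNs, which is reached as the feature dimension grows (Theorem 3).
3. **Homophily bounds the SNR itself.** The bound holds for all architectures below a sharp threshold in signal strength (Theorem 4).
4. **Optimal structure for the SNR.** We obtain the exact leading constant on block models and identify its maximisers (Theorem 5 and Corollary 1).

| Aspect | Rubin et al. [1] | This paper |
|---|---|---|
| SNR and sensitivities | First order, near the origin | Exact, at every scale |
| Bounded by homophily | Signal sensitivity | SNR, below a sharp threshold |
| Best SNR over all MPNNs | Not considered | Exact in high dimension |
| Objective for block models | Higher-order homophily | Optimal weak-signal SNR |

**Table 1.** Comparison with the first-order theory.

### Problem setup

**Message passing neural networks.** We fix a graph with labels $y_j\in[k]$, features $X_j\in\mathbb R^d$ and a graph shift operator $\hat A$. An MPNN starts from $H^{(0)}_j=X_j$ and computes

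$$H_j^{(t+1)}=U_t\Big(H_j^{(t)},\sum_l\hat A_{jl}\,M_t\big(H_j^{(t)},H_l^{(t)}\big)\Big).$$

The widths are arbitrary and the maps $U_t,M_t$ are measurable. Let $f$ be one coordinate of $H_i^{(\ell)}$, for a fixed node $i$ and depth $\ell\ge1$. We assume that $f$ is square-integrable, and call it *smooth* if it has a bounded continuous gradient.

Let $R_t$ be the set of nodes reached from $i$ in at most $t$ steps along nonzero entries of $\hat A$. Then $f$ depends only on the features in the *receptive field* $R=R_\ell$. We write $m=|R|$.

**Feature distribution.** Following [1], we take

$$X_j=\mu_{y_j}+\gamma+\epsilon_j .$$

The class signals $\mu_c$, the global shift $\gamma$ and the node noises $\epsilon_j$ are all independent, with covariances $\Sigma$, $\Phi$ and $\Psi$ respectively. The $\epsilon_j$ are identically distributed, and so are the $\mu_c-\mathbb E\mu_c$. The features are *IID Gaussian* if all components are centred Gaussians with $\Sigma=\sigma^2I$, $\Phi=\phi^2I$ and $\Psi=\psi^2I$, where $\sigma,\psi>0$ and $\phi\ge 0$.

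**Signal and noise.** The SNR of [1] is

$$\mathrm{SNR}(f)=\frac{\mathrm{Sig}(f)}{\mathrm{Noi}(f)},\qquad \mathrm{Sig}(f)=\operatorname{Var}\big(\mathbb E[f\mid\mu]\big),\qquad \mathrm{Noi}(f)=\mathbb E\operatorname{Var}(f\mid\mu).$$

We consider only outputs with $\mathrm{Noi}(f)>0$. Given $d\times d$ matrices $G_{jl}$, the signal, global and noise sensitivities are

$$S=\sum_{j,l}\delta_{y_jy_l}G_{jl},\qquad T=\sum_{j,l}G_{jl},\qquad N=\sum_jG_{jj}.\tag{1}$$

Write $\nabla_j$ for the gradient in $X_j$ and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Theorem 1 of [1] takes $G_{jl}=\nabla_jf(0)\nabla_lf(0)^\top$ and states that, to first order,

$$\mathrm{SNR}(f)\simeq\frac{\langle\Sigma,S\rangle}{\langle\Phi,T\rangle+\langle\Psi,N\rangle}.\tag{2}$$

**Homophily.** For IID Gaussian features, define the $m\times m$ matrices

$$C_y=\sigma^2\,[\delta_{y_jy_l}]_{j,l\in R},\qquad C_0=\phi^2\mathbf 1\mathbf 1^\top+\psi^2I.$$

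A linear filter $w\in\mathbb R^R$, applied to one feature coordinate, has SNR equal to $w^\top C_yw/w^\top C_0w$. When $w$ is row $i$ of $\hat A^\ell$, the quantity $w^\top C_yw/\sigma^2$ is the *class-bottlenecking score* of [1]. For symmetric $\hat A$, its average over $i$ is the homophily of order $2\ell$.

## Results

### Averaged sensitivities give the signal-to-noise ratio exactly

List the components in the order $\mu_1,\dots,\mu_k,\gamma,(\epsilon_j)_{j\in R}$. For a component $\omega$ with an independent copy $\omega'$, put $\hat C_\omega=\frac12(\omega-\omega')(\omega-\omega')^\top$. The mean of this matrix is $\Sigma$, $\Phi$ or $\Psi$. Let $D_\omega$ be the gradient of $f$ in that component, averaged over the segment from $\omega'$ to $\omega$ and over all later components.

For Gaussian components there is a more convenient average. Let $X^{s,t}$ be a copy of $X$ in which the class signals have correlation $s$ with the originals and the other components have correlation $t$ (see Methods). Define $S(s,t)$, $T(s,t)$ and $N(s,t)$ by Eq. (1) with

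$$G_{jl}=\mathbb E\big[\nabla_jf(X)\,\nabla_lf(X^{s,t})^\top\big].$$

The choice $(s,t)=(1,0)$ keeps the signal and resamples the noise, so it makes sense for any distribution. It gives $G_{jl}=\mathbb E[J_jJ_l^\top]$, where $J_j=\mathbb E[\nabla_jf\mid\mu]$ is the *noise-averaged Jacobian*.

**Theorem 1 (Exact SNR sensitivity relation).**

*(a) For every feature distribution and every smooth $f$,*

$$\mathrm{SNR}(f)=\frac{\sum_c\mathbb E\langle\hat C_{\mu_c},D_{\mu_c}D_{\mu_c}^\top\rangle}{\mathbb E\langle\hat C_\gamma,D_\gamma D_\gamma^\top\rangle+\sum_j\mathbb E\langle\hat C_{\epsilon_j},D_{\epsilon_j}D_{\epsilon_j}^\top\rangle}.$$

*If $X$ is replaced by $\eta X$ and $\eta\to0$, this converges to the right side of Eq. (2), provided the denominator there is positive.*

*(b) For Gaussian components with arbitrary means and $\Psi\succ0$, and every Lipschitz $f$,*

$$\mathrm{SNR}(f)=\frac{\int_0^1\langle\Sigma,S(s,0)\rangle\,ds}{\int_0^1\big(\langle\Phi,T(1,t)\rangle+\langle\Psi,N(1,t)\rangle\big)\,dt}.$$

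*(c) In the setting of (b), if $\mathrm{Sig}(f)>0$, then*

$$\frac{\langle\Sigma,S(0,0)\rangle}{\langle\Phi,T(1,1)\rangle+\langle\Psi,N(1,1)\rangle}\le\mathrm{SNR}(f)\le\frac{\langle\Sigma,S(1,0)\rangle}{\langle\Phi,T(1,0)\rangle+\langle\Psi,N(1,0)\rangle}.$$

*Each inequality is an equality if and only if $f$ is affine.*

Part (a) contains the first-order relation as a limit. Parts (b) and (c) include ReLU networks, for which that relation can fail at every scale.

**Motivating example: one ReLU.** Take scalar IID Gaussian features and $f=\max(X_i,0)$, and put $r=\sigma^2/(\sigma^2+\phi^2+\psi^2)$. Eq. (2) predicts $r/(1-r)$, whichever nonzero slope is assigned at the origin. Two standard Gaussians with correlation $u$ are both positive with probability $a(u)=\frac14+\frac{\arcsin u}{2\pi}$. Part (b) therefore gives $\mathrm{SNR}(f)=\int_0^ra\big/\int_r^1a$. As $r\to0$, the true value is $\pi/(2\pi-2)\approx0.73$ times the prediction, however small the features are.

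**Non-Gaussian features.** For a random vector $\xi$, call a positive semidefinite matrix $C^-$ a *lower covariance*, or $C^+$ an *upper covariance*, if the corresponding inequality below holds for all smooth $u$:

$$\mathbb E[\nabla u(\xi)]^\top C^-\,\mathbb E[\nabla u(\xi)]\le\operatorname{Var}u(\xi)\le\mathbb E\big[\nabla u(\xi)^\top C^+\nabla u(\xi)\big].\tag{3}$$

These are the Cramér–Rao and Poincaré inequalities. In one dimension, the best values are the reciprocal Fisher information and the Poincaré constant.

**Theorem 2 (Optimal SNR sensitivity inequality).** *Let $\Sigma^+$ be an upper covariance of $\mu_c$, and let $\Phi^-,\Psi^-$ be lower covariances of $\gamma,\epsilon_j$. For every smooth $f$ for which the denominator is positive,*

$$\mathrm{SNR}(f)\le\frac{\langle\Sigma^+,S(1,0)\rangle}{\langle\Phi^-,T(1,0)\rangle+\langle\Psi^-,N(1,0)\rangle}.$$

*Suppose that $d=1$, $\gamma=0$, and the best values $\Sigma^+,\Psi^-$ are finite and positive. Then, for each such pair of distributions, the constant $\Sigma^+/\Psi^-$ cannot be reduced, even for two-layer MPNNs on stars. It equals $\Sigma/\Psi$ if and only if signal and noise are both Gaussian.*

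For a single node with isotropic Gaussian noise and no shift, the inequality gives the upper bound in Theorem 1.1 of Klartag and Ordentlich [9]. Appendix A uses the same estimates to extend the class-bottleneck bound of [1] from the Jacobian at the origin to the true signal.

### A linear or a quadratic statistic sets the limit of message passing

From here on the features are IID Gaussian. Because an MPNN shares its weights, it must respect the symmetries of its receptive field. Let $\Gamma$ be the group of permutations $\tau$ of $R$ such that

$$\tau(i)=i,\qquad \hat A_{\tau(j)\tau(l)}=\hat A_{jl}\quad\text{for all }j\in R_{\ell-1},\ l\in R.$$

Let $\Gamma_y$ be the subgroup preserving the partition of $R$ into classes. Its elements may exchange whole classes. Define

$$\lambda(y)=\max_{w\ne0}\frac{w^\top C_yw}{w^\top C_0w},\qquad \lambda_{\rm sym}(y)=\max_{\substack{w\neq0\\ \Gamma_y\text{-invariant}}}\frac{w^\top C_yw}{w^\top C_0w}.$$

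We call $\lambda(y)$ the *signal strength* of the receptive field. It is at most $\sigma^2/\psi^2$ times the size of the largest class in $R$.

**Theorem 3 (Optimal SNR at a node).** *Fix any graph, labelling, node and depth. Let $\mathrm{SNR}^*_d$ be the supremum of $\mathrm{SNR}(f)$ over all MPNNs with $d$-dimensional features. Then, for every $d$,*

$$\mathrm{SNR}^*_d\le\max\Big\{\lambda_{\rm sym}(y),\ \frac{\lambda(y)^2}{1+2\lambda(y)}\Big\}.$$

*As $d\to\infty$, $\mathrm{SNR}^*_d$ converges to the right side. If $\Gamma_y=\Gamma$, equality holds for every $d$.*

The first term is the SNR of the best symmetric linear statistic. The second comes from squaring the best unrestricted linear statistics and adding the squares, which restores symmetry. No statistic of higher degree does better.

**A balanced class-bottleneck.** Take $\ell=1$, $\phi>0$ and a star with equal edge weights. Let $q$ leaves belong to class 1, $q$ leaves to class 2, and the centre $i$ to class 3. Appendix B shows that

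$$\lambda=\frac{q\sigma^2}{\psi^2},\qquad\lambda_{\rm sym}\le\sigma^2\max\Big\{\frac1{\phi^2},\frac2{\psi^2}\Big\}.$$

The Jacobian of an MPNN at the origin is symmetric in the leaves. Eq. (2) therefore never predicts more than $\lambda_{\rm sym}$, which is bounded in $q$.

While $\lambda^2/(1+2\lambda)\le\lambda_{\rm sym}$, this is the true optimum in every dimension, and a linear MPNN attains it. For large $q$, the high-dimensional optimum is instead asymptotic to $q\sigma^2/(2\psi^2)$. Even for $d=1$, the sample variance of the leaves has SNR $\lambda^2/(2q-1+2\lambda)$, which grows linearly in $q$. Linearisation can thus underestimate the best SNR by an unbounded factor.

### Homophily restricts every MPNN below a sharp signal threshold

In high dimension the features reveal which nodes share a class. For weak signals in fixed dimension they do not, and the network has to rely on the graph.

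To describe this, let $Q$ be a distribution on labellings of $R$. For a function $f$ that does not depend on the labelling, define

$$\mathrm{SNR}_Q(f)=\frac{\mathbb E_{y\sim Q}\,\mathrm{Sig}_y(f)}{\mathbb E_{y\sim Q}\,\mathrm{Noi}_y(f)},\qquad \lambda_Q=\max_{w\ne0}\frac{\sigma^2\sum_{j,l}w_jw_l\,Q(y_j=y_l)}{w^\top C_0w}.$$

The number $\lambda_Q$ depends on $Q$ only through the pairwise homophilies $Q(y_j=y_l)$. It is the value of $\mathrm{SNR}_Q$ for the best linear filter.

If $Q$ is uniform on the $\Gamma$-orbit of one labelling, then $\mathrm{SNR}_Q$ is the ordinary SNR of an MPNN at that node. If $Q$ is the distribution of label patterns over nodes with isomorphic weighted receptive fields, then $\mathrm{SNR}_Q$ is their total signal divided by their total noise.

**Theorem 4 (Homophily bounds the SNR).** *Let $\Lambda$ be the maximum of $\lambda(y)$ over the support of $Q$. If $\Lambda<1/2$, then every square-integrable $f$, and hence every MPNN, satisfies*

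$$\mathrm{SNR}_Q(f)\le\lambda_Q\Big(\frac{1+\Lambda}{1-2\Lambda}\Big)^{1+kd/2}.$$

*For each fixed $\Lambda>1/2$, there are graphs, distributions $Q$ and MPNNs with $k=2$ and $d=1$ for which $\mathrm{SNR}_Q(f)/\lambda_Q$ is arbitrarily large.*

The theorem needs no derivative bounds, and the noise may have any scale. The factor does not involve the width, and involves the graph and depth only through $\Lambda$.

### A global shift changes the optimal block structure

**Stochastic block models.** Let $P$ be a $k\times k$ stochastic matrix that is reversible with respect to positive class proportions $\pi$. Consider the stochastic block model (SBM) on $n$ nodes in which nodes of classes $u$ and $v$ are joined with probability $bP_{uv}/(n\pi_v)$. Every class has mean degree $b$.

As $n\to\infty$, a neighbourhood of fixed radius converges in law to that of a Galton–Watson tree with Poisson($b$) offspring [10]. Given the tree, the root label has law $\pi$, and labels pass independently from parents to children according to $P$. We work on this limiting tree and take $Q$ to be this law of the labels. The operator $\hat A$ may be any function of the tree whose off-diagonal support is the edge set. Put

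$$h_t=\sum_c\pi_c\,(P^t)_{cc}.$$

This is the large-degree value of the order-$t$ homophily in [1].

**Theorem 5 (Optimal SNR in block models).** *Fix $P,\pi,d,\phi,\psi$ and $\ell\ge2$. Let $\mathrm{SNR}^*$ be the supremum of $\mathrm{SNR}_Q$ at the root over all MPNNs of depth $\ell$, given the tree. Let $b\to\infty$ and $\sigma^2b^\ell\to0$. Then the following limits hold in probability.*

*(a) If $\phi=0$,*

$$\frac{\psi^2\,\mathrm{SNR}^*}{\sigma^2b^{\ell}}\to h_{2\ell}.$$

*(b) If $\phi>0$,*

$$\frac{\psi^2\,\mathrm{SNR}^*}{\sigma^2b^{\ell-1}}\to\max\{h_{2\ell-2}-2h_{2\ell-1}+h_{2\ell},\ \ h_{2\ell-2}-h_{2\ell}\}.$$

Part (a) shows that, without a shift, the objective chosen in [1] is the right one for all architectures. Part (b) shows that cancelling a shift costs a factor of order $b$ and changes the objective. Its two terms come from comparing the last two layers of the tree and from comparing different branches.

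For the planted partition with edge homophily $h$, put $\theta=(kh-1)/(k-1)$. Then $h_t=\frac1k+\frac{k-1}k\theta^t$, and for $\theta\notin\{0,1\}$ part (b) reads

$$\mathrm{SNR}^*\sim\frac{\sigma^2}{\psi^2}\,\frac{k-1}{k}\,(1-\theta)(1+|\theta|)\,(b\theta^2)^{\ell-1}.$$

The factor gained per layer is the Kesten–Stigum ratio $b\theta^2$ [11], as for the particular classifier studied in [7].

**Corollary 1 (Optimal SBM connectivity for the SNR).** *The limit in Theorem 5(a) is at most $1$, with equality exactly when $P$ is a symmetric permutation matrix. The limit in Theorem 5(b) is at most $2$, with equality exactly when $P$ is a symmetric permutation matrix with zero diagonal. The limit in (b) is $0$ when $P=I$.*

Single-class clusters and two-class-bipartite clusters are tied under the criterion of [1]. Any global shift breaks the tie, because inside a single-class cluster a network sees the class signal only through $\mu_c+\gamma$.

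## Discussion

The three sensitivities of [1] determine the SNR of a nonlinear network once they are averaged appropriately. The claim that class-bottlenecks restrict the SNR needs a condition. Theorem 4 proves it for all architectures when the signal strength is below $1/2$. The balanced star shows that, for stronger signals, a quadratic statistic can pass through a bottleneck that restricts every linear MPNN.

**Limitations and future work.** Our results concern the SNR as defined in [1], and do not by themselves give classification accuracy. That SNR counts every function of the class signals as signal, including functions that say nothing about the label of the target node.

Theorems 3–5 assume IID Gaussian features. Their suprema allow arbitrary widths and networks chosen for the given receptive field, and we make no claim that training finds these networks. Theorem 5 also assumes weak signals and equal mean degrees across classes. The exact optimum for general signal strength in fixed dimension remains open when $\Gamma_y\neq\Gamma$, as does the boundary case $\Lambda=1/2$ of Theorem 4.

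## Methods

### Correlated copies

For a Gaussian vector $\xi$ with covariance $C$ and an independent copy $\xi'$, the copy with correlation $t$ is

$$\xi^t=\mathbb E\xi+t(\xi-\mathbb E\xi)+\sqrt{1-t^2}\,(\xi'-\mathbb E\xi).$$

Let $u$ be Lipschitz, and also smooth if $C$ is singular. Let $v_p$ be the variance of the degree-$p$ Hermite component of $u(\xi)$. The Gaussian covariance representation [12, 13] states that

$$c(t):=\mathbb E\big[\nabla u(\xi)^\top C\,\nabla u(\xi^t)\big]=\sum_{p\ge1}p\,t^{p-1}v_p,\qquad\operatorname{Var}u(\xi)=\int_0^1c(t)\,dt.\tag{4}$$

Thus $c$ is nondecreasing, and it is constant only if $u$ is affine on the support of $\xi$. The resulting bounds $c(0)\le\operatorname{Var}u\le c(1)$ appear in the work of Cacoullos and Chernoff [14].

### Hermite expansion of signal and noise

For IID Gaussian features, choose a basis $w_1,\dots,w_m$ that is orthonormal for $C_y+C_0$ and satisfies $w_a^\top C_yw_{a'}=r_a\delta_{aa'}$. The largest $r_a$ is $r=\lambda(y)/(1+\lambda(y))$.

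Let $X^{(u)}\in\mathbb R^R$ be the $u$th feature coordinate. The variables $Z_{au}=w_a^\top X^{(u)}$ are independent standard Gaussians. Each is a signal part of variance $r_a$ plus a noise part, and all these parts are independent.

Expand $f=\sum_\alpha f_\alpha\mathsf h_\alpha(Z)$ in orthonormal Hermite polynomials. By Mehler's formula [13], the variables $\mathbb E[\mathsf h_\alpha(Z)\mid\mu]$ are orthogonal, with squared norms $\prod_{a,u}r_a^{\alpha_{au}}$. Hence

$$\mathrm{Sig}(f)=\sum_{\alpha\ne0}f_\alpha^2\prod_{a,u}r_a^{\alpha_{au}},\qquad\mathrm{Sig}(f)+\mathrm{Noi}(f)=\operatorname{Var}f=\sum_{\alpha\ne0}f_\alpha^2.\tag{5}$$

In particular $\mathrm{SNR}(f)\le\lambda(y)$. This is the classical theorem on Gaussian maximal correlation [8].

## Appendix A: Extended theorems

### Class-bottlenecks and the true signal

**Corollary 2.** *Take IID Gaussian features, and let $f$ be Lipschitz with $|\nabla_jf|\le\kappa_j$ almost everywhere. Then $\mathrm{Sig}(f)\le\kappa^\top C_y\kappa$. Moreover, for every $\nu>0$,*

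$$\frac{\mathrm{Sig}(f)}{\mathrm{Noi}(f)+\nu^2}\le\max_{\substack{w_j\in\mathbb R^d\\|w_j|\le\kappa_j}}\frac{\sigma^2\sum_c\big|\sum_{j:y_j=c}w_j\big|^2}{\phi^2\big|\sum_jw_j\big|^2+\psi^2\sum_j|w_j|^2+\nu^2}.$$

*Each bound is attained by a linear function that obeys the gradient constraints.*

**Interpretation.** For a graph convolutional network with $\hat A\ge0$, 1-Lipschitz activations and weight norms at most $\beta$, one can take $\kappa_j=\beta^\ell(\hat A^\ell)_{ij}$. The first bound is then $\sigma^2\beta^{2\ell}$ times the class-bottlenecking score. The second bounds the SNR when the output is read with additional noise of variance $\nu^2$.

### The functions that message passing can compute

Permutations act on feature arrays by $(\tau x)_j=x_{\tau^{-1}(j)}$.

**Lemma 1.** *Every MPNN output is $\Gamma$-invariant. Conversely, let $\mathbb P$ be a probability law with a density on $(\mathbb R^d)^R$. Every $\Gamma$-invariant function in $L^2(\mathbb P)$ is an $L^2(\mathbb P)$ limit of outputs of depth-$\ell$ MPNNs with Lipschitz message and update maps.*

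**Interpretation.** Continuous features serve as node identifiers, an idea taken from Loukas [15] and Abboud et al. [16]. The square roots of signal and noise are seminorms dominated by the $L^2$ norm, also when signal and noise are averaged over $Q$. The supremum of $\mathrm{SNR}$ or $\mathrm{SNR}_Q$ over MPNNs therefore equals its supremum over $\Gamma$-invariant functions.

## Appendix B: Proofs

### Proof of Theorem 1

(a) Let $F_\omega$ be the conditional expectation of $f$ given the components up to and including $\omega$. These variables form a martingale. Its increments for the class signals sum to $\mathbb E[f\mid\mu]-\mathbb Ef$, and the remaining increments sum to $f-\mathbb E[f\mid\mu]$. By orthogonality, $\mathrm{Sig}(f)$ and $\mathrm{Noi}(f)$ are the sums of the mean squares of the respective increments.

Let $F'_\omega$ be $F_\omega$ with $\omega$ replaced by $\omega'$. Given the earlier components, $F_\omega$ and $F'_\omega$ are independent copies. Integrating along the segment gives $F_\omega-F'_\omega=D_\omega^\top(\omega-\omega')$. The increment at $\omega$ therefore has mean square

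$$\tfrac12\mathbb E(F_\omega-F'_\omega)^2=\mathbb E\langle\hat C_\omega,D_\omega D_\omega^\top\rangle,$$

which proves the identity.

After scaling by $\eta$, each $\hat C_\omega$ acquires a factor $\eta^2$, which cancels. The bounded vectors $D_{\mu_c}$, $D_\gamma$ and $D_{\epsilon_j}$ tend to $\sum_{j:y_j=c}\nabla_jf(0)$, $\sum_j\nabla_jf(0)$ and $\nabla_jf(0)$. Dominated convergence gives Eq. (2).

(b) The noise vector $(\gamma+\epsilon_j)_j$ is Gaussian with nonsingular covariance $\mathbf 1\mathbf 1^\top\otimes\Phi+I\otimes\Psi$. So $g(\mu)=\mathbb E[f\mid\mu]$ is smooth, with $\nabla_{\mu_c}g=\sum_{j:y_j=c}J_j$.

Apply Eq. (4) to $g$, with covariance $I\otimes\Sigma$. Since $X$ and $X^{s,0}$ have independent noises, the integrand is $\langle\Sigma,S(s,0)\rangle$. This gives $\mathrm{Sig}(f)$.

Next fix $\mu$, apply Eq. (4) to $f$ as a function of the noise vector, and average over $\mu$. The integrand is $\langle\Phi,T(1,t)\rangle+\langle\Psi,N(1,t)\rangle$. This gives $\mathrm{Noi}(f)$.

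(c) Both integrands are nondecreasing, so each integral lies between its endpoint values. The denominators are positive because $\Psi\succ0$ and $\mathrm{Sig}(f)>0$ forces $J\not\equiv0$.

Equality in either bound makes the noise integrand constant. By Eq. (4), $f$ is then affine in the noise vector for almost every $\mu$. That vector has full support, so $f$ is affine. Conversely, both integrands are constant for affine $f$. ∎

### Proof of Theorem 2

*The inequality.* Apply the Efron–Stein inequality [17] to $g=\mathbb E[f\mid\mu]$, and then Eq. (3):

$$\mathrm{Sig}(f)\le\sum_c\mathbb E\operatorname{Var}\big(g\mid(\mu_{c'})_{c'\ne c}\big)\le\langle\Sigma^+,S(1,0)\rangle.$$

Now fix $\mu$. The centred conditional expectations of $f$ given the individual noise components are projections onto mutually orthogonal subspaces. Bessel's inequality and Eq. (3) give

$$\operatorname{Var}(f\mid\mu)\ge\Big(\sum_jJ_j\Big)^\top\Phi^-\Big(\sum_jJ_j\Big)+\sum_jJ_j^\top\Psi^-J_j.$$

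Averaging over $\mu$ proves the inequality.

*Optimality.* We use a one-step estimator in the sense of [18]. Take a star with $q$ leaves of one class, whose signal we denote by $\mu$. Let $u$ and $v$ be smooth, with $\mathbb Eu(\epsilon)=0$, $\mathbb Eu'(\epsilon)=1$ and $\operatorname{Var}v(\mu)>0$. With bars denoting averages over the leaves, put

$$f=v(\hat\mu),\qquad\hat\mu=\bar X+\frac1q\sum_ju(X_j-\bar X).$$

This is a smooth two-layer MPNN. The first layer stores each node's feature and the mean of its neighbours, and the second sends the messages $u(X_j-\bar X)$. By symmetry all leaves have the same $J_j$, so $S(1,0)=qN(1,0)$.

The error $e=\hat\mu-\mu$ is independent of $\mu$, and

$$e=\frac1q\sum_ju(\epsilon_j)+\bar\epsilon\rho,\qquad\rho=1-\frac1q\sum_j\int_0^1u'(\epsilon_j-t\bar\epsilon)\,dt.$$

Here we take the noise to be centred, which only translates the input. The variable $\rho$ is bounded, and

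$$\mathbb E|\rho|\le\mathbb E\Big|1-\frac1q\sum_ju'(\epsilon_j)\Big|+\mathbb E\int_0^1|u'(\epsilon_1-t\bar\epsilon)-u'(\epsilon_1)|\,dt\to0.$$

The variables $q\bar\epsilon^2$ are uniformly integrable, since they converge in law to a limit with the same mean. Hence $\sqrt q\,\bar\epsilon\rho\to0$ in $L^2$. It follows that $qe^2$ is uniformly integrable, with mean tending to $\mathbb Eu(\epsilon)^2$.

Since $f-v(\mu)=e\int_0^1v'(\mu+te)\,dt$, we obtain

$$q\,\mathrm{Noi}(f)\le q\,\mathbb E(f-v(\mu))^2\to\mathbb Eu(\epsilon)^2\;\mathbb Ev'(\mu)^2,\qquad\mathrm{Sig}(f)\to\operatorname{Var}v(\mu).$$

Therefore

$$\liminf_{q\to\infty}\ \mathrm{SNR}(f)\,\frac{N(1,0)}{S(1,0)}\ge\frac{\operatorname{Var}v(\mu)}{\mathbb Ev'(\mu)^2}\cdot\frac1{\mathbb Eu(\epsilon)^2}.$$

The supremum of the right side over $u$ and $v$ is $\Sigma^+/\Psi^-$.

*The Gaussian case.* Linear test functions show that $\Sigma^+\ge\Sigma$ and $\Psi^-\le\Psi$. For Gaussians, equality follows from Eq. (4). Conversely, suppose that either inequality in Eq. (3) holds with constant $\operatorname{Var}\xi$. Apply it to $x+tv(x)$, where $t$ has either sign, and compare terms of first order in $t$. This gives $\operatorname{Cov}(\xi,v(\xi))=\operatorname{Var}(\xi)\,\mathbb Ev'(\xi)$ for all smooth $v$, which is Stein's characterisation of the Gaussian law. ∎

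### Proof of Corollary 2

Write $a(w)$ for the numerator of the displayed ratio and $a_0(w)+\nu^2$ for its denominator. The proof of Theorem 1 gives $\mathrm{Sig}(f)\le\mathbb Ea(J)$ and $\mathrm{Noi}(f)\ge\mathbb Ea_0(J)$. Also $|J_j|\le\kappa_j$.

The triangle inequality gives $a(J)\le\kappa^\top C_y\kappa$. If $\rho$ is the displayed maximum, then $a(J)\le\rho\,(a_0(J)+\nu^2)$. Taking expectations proves both bounds. The function $\kappa^\top X^{(1)}$ attains the first, and $\sum_jw_j^\top X_j$ with a maximising $w$ attains the second. ∎

### Proof of Lemma 1

*Invariance.* Each $\tau\in\Gamma$ maps walks from $i$ of length at most $\ell$ to such walks, so it preserves every $R_t$. Induction on $t$ gives $H^{(t)}_{\tau(j)}(\tau x)=H_j^{(t)}(x)$ for $j\in R_{\ell-t}$. Now take $t=\ell$.

*Separation of orbits.* Let $x$ and $x'$ be arrays on $R$, each with pairwise distinct rows, on which all Lipschitz MPNNs agree. Choose a bounded Lipschitz map $\chi$ that sends the different vectors occurring as rows of $x$ or $x'$ to different standard basis vectors. Define tensors

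$$Y_j^{(0)}=\chi(X_j),\qquad Y_j^{(t+1)}=\chi(X_j)\otimes\sum_l\hat A_{jl}Y_l^{(t)}.$$

They are bounded, so a Lipschitz MPNN of depth $\ell$ can compute and retain $Y_i^{(0)},\dots,Y_i^{(\ell)}$.

Evaluated at $x$, the tensor $Y_i^{(t)}$ has one nonzero entry for each walk $i=j_0,\dots,j_t$. The entry is indexed by $(x_{j_0},\dots,x_{j_t})$ and equals $\prod_s\hat A_{j_sj_{s+1}}$. Every node of $R$ ends such a walk, and the tensors for $x$ and $x'$ agree. So every row of $x$ is a row of $x'$. Thus $x'=\tau x$ for a permutation $\tau$, and $t=0$ gives $\tau(i)=i$.

Agreement of the tensors now says that

$$\prod_s\hat A_{j_sj_{s+1}}=\prod_s\hat A_{\tau(j_s)\tau(j_{s+1})}$$

for every sequence $i=j_0,\dots,j_t$ in $R$ with $t\le\ell$. Given $j\in R_{\ell-1}$ and $l\in R$, take a shortest walk to $j$, append $l$, and divide the two identities. This gives $\hat A_{jl}=\hat A_{\tau(j)\tau(l)}$, so $\tau\in\Gamma$.

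*Density.* By truncation it suffices to approximate an invariant $f$ with $|f|\le L$. Apply Lusin's theorem to the sum of the images of $\mathbb P$ under $\Gamma$, and intersect the translates of the resulting compact set. This gives an invariant compact set $K$, of probability arbitrarily close to one, on which $f$ is continuous and all arrays have distinct rows.

The outputs of Lipschitz MPNNs, restricted to $K$, form an algebra containing the constants, because networks can be run in parallel and combined in the last update. This algebra separates the points of $K/\Gamma$. By the Stone–Weierstrass theorem it approximates $f$ uniformly on $K$. Clipping the output to $[-L,L]$ gives approximation in $L^2(\mathbb P)$. ∎

### Proof of Theorem 3

Put $r_{\rm sym}=\lambda_{\rm sym}/(1+\lambda_{\rm sym})$, and recall that $r=\lambda/(1+\lambda)$. The SNR is the image of $\mathrm{Sig}(f)/\operatorname{Var}f$ under the increasing map $z\mapsto z/(1-z)$. This map sends $r_{\rm sym}$ to $\lambda_{\rm sym}$ and $r^2$ to $\lambda^2/(1+2\lambda)$. It therefore suffices to prove the corresponding statements for $\mathrm{Sig}(f)/\operatorname{Var}f$ and $\max\{r_{\rm sym},r^2\}$.

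*Upper bound.* Both $f$ and the law of $X$ are $\Gamma_y$-invariant. Orthogonal projection onto linear functions commutes with this action. So the degree-one part of $f$ is $f_1=\sum_uv_u^\top X^{(u)}$ with $\Gamma_y$-invariant vectors $v_u$. This gives $\mathrm{Sig}(f_1)\le r_{\rm sym}\operatorname{Var}f_1$. In Eq. (5), each term of higher degree has weight at most $r^2$. Hence

$$\mathrm{Sig}(f)\le r_{\rm sym}\operatorname{Var}f_1+r^2(\operatorname{Var}f-\operatorname{Var}f_1)\le\max\{r_{\rm sym},r^2\}\operatorname{Var}f.$$

*Attainment by $\Gamma_y$-invariant functions.* An optimal invariant filter applied to $X^{(1)}$ attains $r_{\rm sym}$. By Eq. (5), the function

$$\sum_{a:\,r_a=r}(Z_{a1}^2-1)$$

attains $r^2$. The group $\Gamma_y$ preserves $C_y$ and $C_0$, so it acts on the top eigenspace by maps that are orthogonal for $C_y+C_0$. This function is therefore $\Gamma_y$-invariant. If $\Gamma_y=\Gamma$, Lemma 1 completes the proof.

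*Attainment by $\Gamma$-invariant functions.* Clip the better of these two functions at a high level. The result $g$ is bounded and $\Gamma_y$-invariant, depends only on $X^{(1)}$, and has SNR arbitrarily close to the claimed value. Let $\Omega$ be the set of arrays such that

$$|x_j-x_l|^2<d\,(2\psi^2+\sigma^2)\iff y_j=y_l\qquad\text{for all }j,l\in R.$$

For $j\ne l$, the variable $|X_j-X_l|^2/d$ converges in probability to $2\psi^2$ within a class and to $2\psi^2+2\sigma^2$ between classes. So $\mathbb P(X\in\Omega)\to1$ as $d\to\infty$.

For $x\in\Omega$ and $\tau\in\Gamma$, we have $\tau x\in\Omega$ exactly when $\tau\in\Gamma_y$. For any $x$, the set $\{\tau\in\Gamma:\tau x\in\Omega\}$ is thus empty or a single coset of $\Gamma_y$. Define

$$f(x)=\frac1{|\Gamma_y|}\sum_{\tau\in\Gamma}g(\tau x)\,\mathbf 1_\Omega(\tau x).$$

This function is $\Gamma$-invariant, is bounded by $\sup|g|$, and equals $g$ on $\Omega$. Hence $\|f-g\|_2\to0$. The signal and noise of $g$ do not depend on $d$, so $\mathrm{SNR}(f)\to\mathrm{SNR}(g)$. Lemma 1 completes the proof. ∎

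**Calculations for the balanced star.** Weights $+1$ and $-1$ on the two leaf classes attain the general bound $\lambda\le q\sigma^2/\psi^2$.

The group $\Gamma_y$ is transitive on the leaves. An invariant filter therefore has the same total weight $v$ on each leaf class, and some weight $c$ at the centre. With $z=2v+c$, its signal is $\sigma^2(2v^2+c^2)\le\sigma^2(z^2+2c^2)$ and its noise is at least $\phi^2z^2+\psi^2c^2$. This gives the bound on $\lambda_{\rm sym}$.

For $d=1$ and given $\mu$, the sum $\sum_j(X_j-\bar X)^2/\psi^2$ over the leaves is noncentral chi-squared with $2q-1$ degrees of freedom. Its noncentrality $\zeta=q(\mu_1-\mu_2)^2/(2\psi^2)$ is $\lambda$ times a squared standard Gaussian. Its conditional mean is $2q-1+\zeta$ and its conditional variance is $2(2q-1)+4\zeta$. The signal is therefore $2\lambda^2$ and the noise is $2(2q-1)+4\lambda$.

### Proof of Theorem 4

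Change coordinates by $C_0^{-1/2}\otimes I_d$, which does not depend on $y$. The input becomes $z+W$, where $W$ is a standard Gaussian and $z\sim\mathcal N(0,K_y)$ is the independent signal. By the definitions,

$$\operatorname{rank}K_y\le kd,\qquad K_y\preceq\Lambda I,\qquad\mathbb E_QK_y\preceq\lambda_QI.$$

We compare both signal and noise with $V_0=\operatorname{Var}f(W)$, which does not depend on $y$.

*Noise.* The density of $\mathcal N(0,I)$ is everywhere at most $\det(I+K_y)^{1/2}$ times that of $\mathcal N(0,I+K_y)$. Hence

$$V_0\le\mathbb E\big(f(W)-\mathbb E_yf\big)^2\le(1+\Lambda)^{kd/2}\operatorname{Var}_yf.$$

In particular $V_0$ is finite. By Eq. (5), $\operatorname{Var}_yf\le(1+\Lambda)\mathrm{Noi}_y(f)$. Thus

$$\mathrm{Noi}_y(f)\ge(1+\Lambda)^{-1-kd/2}\,V_0.\tag{6}$$

*Signal.* Let $c_\alpha$ be the Hermite coefficients of $f(W)$. For fixed $z$, the Hermite generating function gives

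$$g(z):=\mathbb Ef(z+W)=\mathbb E\big[f(W)e^{z^\top W-|z|^2/2}\big]=\sum_\alpha\frac{c_\alpha z^\alpha}{\sqrt{\alpha!}}=\sum_{p\ge0}\frac{\langle F_p,z^{\otimes p}\rangle}{\sqrt{p!}}.$$

Here $F_p$ is the symmetric tensor with entry $c_\alpha\sqrt{\alpha!/p!}$ at each index sequence with multiplicities $\alpha$. Thus $\sum_{p\ge1}|F_p|^2=V_0$.

Let $F_pz$ denote contraction with $z$ in one index. Define $M\succeq0$ by $z^\top Mz=\sum_{p\ge1}|F_pz|^2$. Then $\operatorname{tr}M=V_0$, and $M$ does not depend on $y$. Since $|\langle F_p,z^{\otimes p}\rangle|\le|F_pz|\,|z|^{p-1}$, the Cauchy–Schwarz inequality gives

$$(g(z)-g(0))^2\le z^\top Mz\sum_{p\ge1}\frac{|z|^{2p-2}}{p!}\le z^\top Mz\;e^{|z|^2}.$$

As $\Lambda<1/2$, we can integrate this against the law of $z$:

$$\mathrm{Sig}_y(f)\le\mathbb E(g(z)-g(0))^2\le\frac{\operatorname{tr}\big(MK_y(I-2K_y)^{-1}\big)}{\det(I-2K_y)^{1/2}}\le\frac{\operatorname{tr}(MK_y)}{(1-2\Lambda)^{1+kd/2}}.$$

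Finally, $\mathbb E_Q\operatorname{tr}(MK_y)\le\lambda_QV_0$. Averaging over $Q$ and using Eq. (6) proves the bound.

*Sharpness.* Let $m\geq 2$ be a power of two. Take a path on $m$ nodes with $i$ at one end and $\ell=m-1$, so that $\Gamma$ is trivial. Let $\mathcal S\subset\{\pm1\}^R$ consist of the $m-1$ nonconstant rows of a Sylvester–Hadamard matrix. These vectors are orthogonal to each other and to $\mathbf 1$. Regard them as two-class labellings, and let $Q$ be uniform on $\mathcal S$. Set $d=1$, $\phi=\psi=1$ and $\sigma^2=2\Lambda/m$.

For the labelling $s$ we have $C_s=\frac\Lambda m(\mathbf 1\mathbf 1^\top+ss^\top)$, so $\lambda(s)=\Lambda$. Also $\sum_sss^\top=mI-\mathbf 1\mathbf 1^\top$. The generalised eigenvalues of $\mathbb E_QC_s$ relative to $C_0$ are therefore $\Lambda/(m+1)$ on $\mathbf 1$ and $\Lambda/(m-1)$ on $\mathbf 1^\perp$. So $\lambda_Q=\Lambda/(m-1)$.

Choose $a>0$ with $e^{2\Lambda a^2}=m$, and put

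$$f=\sum_{s\in\mathcal S}e^{ax_s},\qquad x_s=s^\top X/\sqrt m.$$

Under a labelling $s_0$, the $x_s$ have independent standard Gaussian noises. Only $x_{s_0}$ has a signal part, and that part has variance $\Lambda$. Hence

$$\mathrm{Sig}_{s_0}(f)=e^{a^2}(m-\sqrt m),\qquad\mathrm{Noi}_{s_0}(f)\le\sum_s\mathbb Ee^{2ax_s}\le2m\,e^{2a^2}.$$

Since $e^{-a^2}=m^{-1/(2\Lambda)}$,

$$\frac{\mathrm{SNR}_Q(f)}{\lambda_Q}\ge\frac{(m-1)(1-m^{-1/2})}{2\Lambda}\,m^{-1/(2\Lambda)}.$$

For $\Lambda>1/2$ this tends to infinity with $m$. By Lemma 1, MPNNs approach the same value. ∎

### Proof of Theorem 5

*Shape of the tree.* A Poisson($b$) variable differs from $b$ by more than $b^{2/3}$ with probability at most $2e^{-cb^{1/3}}$, for a constant $c>0$. The expected number of nodes of depth less than $\ell$ is $O(b^{\ell-1})$. So, with probability tending to one, all these nodes have $(1+o(1))b$ children, uniformly. With probability tending to one, both parities also occur among the numbers of children of depth-one nodes. We fix a tree with these properties.

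Then $m=(1+o(1))b^\ell$ and $\Lambda\le\sigma^2m/\psi^2\to0$. By Theorem 4, $\mathrm{SNR}^*\le(1+o(1))\lambda_Q$. By Lemma 1, $\mathrm{SNR}^*$ is at least the value of any $\Gamma$-invariant linear filter. It remains to bound $\lambda_Q$ and to match the bound with invariant filters.

*Decomposition of the signal.* Write $e_c$ for the standard row vectors of $\mathbb R^k$, and $|v|$ for the depth of a node $v$. The averaged signal of a filter $w$ is $\sigma^2\mathcal E(w)$, where

$$\mathcal E(w)=\mathbb E_Q\Big|\sum_jw_je_{y_j}\Big|^2.$$

Put $\xi_i=e_{y_i}$ at the root. For a node $v$ with parent $v^-$, put $\xi_v=e_{y_v}-e_{y_{v^-}}P$. By telescoping, $e_{y_j}=\sum_v\xi_vP^{|j|-|v|}$, where $v$ runs over the path from $i$ to $j$. In breadth-first order, each non-root $\xi_v$ has mean zero given the earlier labels. Cross terms therefore vanish, and

$$\mathcal E(w)=\sum_v\mathbb E\Big|\xi_v\sum_{t=0}^{\ell-|v|}W_{v,t}P^t\Big|^2,\tag{7}$$

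where $W_{v,t}$ is the sum of $w$ over the descendants $t$ generations below $v$.

For fixed $t$, these sets of descendants are disjoint and have size $(1+o(1))b^t$. The Cauchy–Schwarz inequality gives

$$\sum_vW_{v,t}^2\le(1+o(1))\,b^t|w|^2.\tag{8}$$

The square root of the right side of Eq. (7) is a seminorm in the array $(W_{v,t})$, and $|\xi_vP^t|\le\sqrt2$. Deleting all entries with a given $t$ thus changes $\sqrt{\mathcal E(w)}$ by $O(b^{t/2}|w|)$, uniformly in $w$.

Reversibility gives

$$\mathbb E\langle e_{y_i}P^s,e_{y_i}P^t\rangle=\sum_{a,c}\pi_a(P^s)_{ac}(P^t)_{ac}=\sum_{a,c}\pi_c(P^s)_{ca}(P^t)_{ac}=h_{s+t}.$$

Consequently $\mathbb E|\xi_iP^\ell|^2=h_{2\ell}$. For a node $v$ of depth one, we also obtain

$$A_1:=\mathbb E|\xi_i(P^{\ell-1}-P^\ell)|^2=h_{2\ell-2}-2h_{2\ell-1}+h_{2\ell},$$

$$A_2:=\mathbb E|\xi_vP^{\ell-1}|^2=\mathbb E|e_{y_v}P^{\ell-1}|^2-\mathbb E|e_{y_i}P^{\ell}|^2=h_{2\ell-2}-h_{2\ell}.$$

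*Part (a).* Normalise $|w|^2=b^{-\ell}$, so that the noise is $\psi^2b^{-\ell}$. The entries with $t<\ell$ are negligible, and Eq. (8) gives

$$\mathcal E(w)=W_{i,\ell}^2\,h_{2\ell}+o(1)\le h_{2\ell}+o(1).$$

The average over layer $\ell$ is a $\Gamma$-invariant filter with $|w|^2=(1+o(1))b^{-\ell}$. Its root term in Eq. (7) equals $h_{2\ell}$, so it matches the bound.

*Part (b), upper bound.* Normalise $w^\top C_0w=\psi^2b^{1-\ell}$. Then $|w|^2\le b^{1-\ell}$, so the entries with $t\le\ell-2$ are negligible.

Since $\phi>0$ and $\ell\ge2$, the normalisation also gives $\sum_tW_{i,t}=\mathbf 1^\top w=o(1)$. With Eq. (8), this implies $W_{i,\ell}=-W_{i,\ell-1}+o(1)$. Eqs. (7) and (8) now give

$$\mathcal E(w)=A_1W_{i,\ell-1}^2+A_2\sum_{|v|=1}W_{v,\ell-1}^2+o(1)\le\max\{A_1,A_2\}+o(1).$$

*Part (b), lower bound.* We give two filters with $\mathbf 1^\top w=0$, whose noise is therefore $\psi^2|w|^2$.

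The first is the average over layer $\ell-1$ minus the average over layer $\ell$. It has $|w|^2=(1+o(1))b^{1-\ell}$, and its root term in Eq. (7) equals $A_1$.

For the second, split layer $\ell$ in two according to the parity of the number of children of each node's depth-one ancestor. Take the difference of the two averages. This filter is constant on the depth-$\ell$ descendants of each depth-one node. The depth-one terms in Eq. (7) thus sum to $(1+o(1))A_2b^{\ell-1}|w|^2$.

Both filters are $\Gamma$-invariant, because $\Gamma$ preserves depths and the parent relation. The better of them matches the upper bound. ∎

### Proof of Corollary 1

We have $h_{2t}=\sum_c\pi_c|e_cP^t|^2\le1$. If $h_{2\ell}=1$, every row of $P^\ell$ is a point mass. Since $\pi P^\ell=\pi$ is positive, $P^\ell$ is then a permutation matrix, and $|\det P|=1$.

The rows of $P$ have Euclidean norm at most one. By Hadamard's inequality they all have norm one, so $P$ is a permutation matrix. It is symmetric by reversibility. Conversely, a symmetric permutation matrix satisfies $P^2=I$, so $h_{2\ell}=1$.

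For part (b), we have $A_2\le1$ and $A_1\le h_{2\ell-2}+h_{2\ell}\le2$. The value $2$ is attained exactly when $h_{2\ell-2}=h_{2\ell}=1$ and $h_{2\ell-1}=0$. This says that $P$ is a symmetric permutation matrix and that $P^{2\ell-1}=P$ has zero diagonal. If $P=I$, then every $h_t$ equals one and $A_1=A_2=0$. ∎
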